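# Explicit Construction of a Polynomial Size $\varepsilon$-Net for Polynomial Threshold Functions of Any Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $d$ we construct explicit $\varepsilon$-nets of size $\mathsf{poly}(n,1/\varepsilon)$ for degree $d$ polynomial threshold functions, under the uniform measure on the binary cube and on the unit sphere. The exponent of the polynomial is $2^{O(d)}$. The size remains polynomial for Boolean combinations of any fixed number of such functions. Rabani and Shpilka constructed nets of polynomial size for $d=1$, and we know of no earlier construction for any $d\ge2$. The points of our nets carry explicit weights, possibly negative, that determine the measure of every set in the class to within $\varepsilon$. The main new tool is an XOR lemma that makes error reduction possible for tests in which the coordinates interact.

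## 1 Introduction

An $\varepsilon$-net, or hitting set, for a family of subsets of a probability space is a set of points that meets every member of measure at least $\varepsilon$. For geometric families a small random sample is usually a net [HW87]. In high dimension it is much harder to write one down.

Rabani and Shpilka [RS10] constructed nets of size $\mathsf{poly}(n,1/\varepsilon)$ for halfspaces on the binary cube $\mathcal B_n=\{-1,1\}^n$ and, for $\varepsilon=\exp(-O(\sqrt n))$, for caps on the sphere $\mathbb S^{n-1}$. They presented the linear case as a first step towards nonlinear geometric tests. Their model was the theory over $\mathbb F_2$, where generators for linear functions led to generators of polynomial size for polynomials of any fixed degree [Vio09].

In this paper we take the corresponding step for nets over the reals. Call $A\subseteq\mathbb R^n$ a *$(k,d)$-semialgebraic set* if membership in $A$ is a Boolean function of $k$ conditions $p_i(x)\ge0$, where the $p_i$ are real polynomials of degree at most $d$. Polynomial threshold functions (PTFs) correspond to $k=1$. Even for $d=2$ they include arbitrarily thin slabs, ellipsoids and affine subspaces. Thus it no longer suffices, as it does for halfspaces, to find a point that lies far out in a given direction.

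The cube and the sphere always carry the uniform probability measure. A construction is *explicit* if a deterministic algorithm outputs it in time polynomial in the stated bound on its size. In the statements below $C$ is a universal constant, $n,m\ge2$ and $k,d\ge1$ are integers, and $0<\varepsilon\le1/2$.

**Theorem 1.1.** *There is an explicit $\varepsilon$-net $N_\varepsilon\subseteq\mathcal B_n$ for $(k,d)$-semialgebraic sets, of size*
$$|N_\varepsilon|\le (n^k/\varepsilon)^{C^d}.$$
*Moreover, its points can be given explicit signed weights so that, for every such set $A$, the total weight of $N_\varepsilon\cap A$ is within $\varepsilon/2$ of the measure of $A$.*

**Theorem 1.2.** *There is an explicit $\varepsilon$-net $S_\varepsilon\subseteq\mathbb S^{n-1}$ for $(k,d)$-semialgebraic sets, of size $|S_\varepsilon|\le(nk/\varepsilon)^{kC^d}$, with signed weights as in Theorem 1.1.*

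Nothing is assumed about the coefficients of the polynomials. For fixed $k$ and $d$ the weights also give a deterministic $\mathsf{poly}(n,1/\varepsilon)$ time algorithm that estimates the measure of $A$ to within $\varepsilon$ from nonadaptive membership queries.

For fixed $k$ and $d$, Theorem 1.1 is optimal up to the exponent. Subcubes are halfspaces, so a net has $\Omega(1/\varepsilon)$ points when $\varepsilon\ge2^{-n}$. When $\varepsilon\le2^{-d-1}$ it also has at least $\binom nd$ points. Otherwise a nonzero multilinear polynomial $p$ of degree $d$ vanishes on it, and one of the sets $\{p>0\}$, $\{p<0\}$ has measure at least $2^{-d-1}$.

Both theorems follow from a result about a larger class of tests. A function $f:[m]^n\to\mathbb C$ is a *$d$-product* if
$$f(x)=\prod_{S\subseteq[n],\ |S|\le d}f_S(x_S),\qquad |f_S|\le1 .$$
The number of factors that contain a given variable is not restricted. For example, $e^{ip(x)}$ is a $d$-product for every real polynomial $p$ of degree $d$.

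**Theorem 1.3.** *There is an explicit signed measure $\nu$ on $[m]^n$, supported on at most $(nm/\varepsilon)^{C^d}$ points, such that every $d$-product $f$ satisfies*
$$\Big|\sum_x\nu(x)f(x)-\mathbb E_{x\in[m]^n}f(x)\Big|\le\varepsilon .$$

This is a weighted pseudorandom generator in the sense of Braverman, Cohen and Garg [BCG20], with seed length $2^{O(d)}\log(nm/\varepsilon)$. It also handles systems with arbitrarily many constraints.

**Corollary 1.4.** *There is an explicit $\varepsilon$-net of size $(nm/\varepsilon)^{2^{O(d)}}$, under the uniform measure on $[m]^n$, for the solution sets of all systems consisting of constraints of arity at most $d$ and polynomial equations of degree at most $d$. Each equation may be over $\mathbb R$ or modulo any integer.*

Our results have two limitations. Since the weights are signed, we do not obtain an ordinary pseudorandom generator with this seed length. Also, our exponent is exponential in $d$, whereas a random sample achieves exponent $O(d)$ for PTFs. We do not optimize constants.

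### 1.1 Proof technique

The indicator of a PTF is a linear combination of $d$-products whose coefficients have polynomially bounded absolute sum. It is therefore enough to prove Theorem 1.3, and we may think of $m$ and $1/\varepsilon$ as polynomial in $n$.

We first show that the dimension and the alphabet size of a $d$-product can be reduced by a fixed power, with polynomially small error, using $O(\log n)$ random bits. Gopalan, Kane and Meka [GKM18] used reductions of this kind for $d=1$, building on [GMR+12]. Our analysis is by induction on $d$. We expand the error as in the "bounded independence plus noise" method [HLV18, FK18]. We then apply the Cauchy–Schwarz inequality to lower the degree, as in [BNS92, BV10, Lov09, Vio09].

Iterating these reductions does not give polynomial size. There are $\log\log n$ rounds. Each must have error $1/\mathsf{poly}(n)$, so each costs about $\log n$ bits, however small the current dimension is. We would like to run the later rounds at lower precision and restore the precision afterwards. For branching programs, precision can be restored by Richardson iteration [AKM+20, CDR+21, PV21, Hoz21], and Cheng and Wu [CW25] interleave such steps with alphabet reductions. These arguments use the fact that the test factors across a cut of the variables, so that errors made on disjoint blocks multiply. A $d$-product with $d\ge2$ need not factor across any cut.

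Our XOR lemma addresses this difficulty. We single out a property of a distribution, which we call being *certified*, that records a proof of pseudorandomness by $d$ applications of Cauchy–Schwarz. We show that the errors of certified distributions on any number of blocks multiply, even if the test couples all the blocks. The lemma is in the spirit of Viola and Wigderson [VW08], who derived XOR lemmas from the multiplicativity of Gowers-type norms. It yields a norm that bounds the error on $d$-products and is submultiplicative under tensor products. We carry out the whole analysis in this norm.

Richardson iteration can now raise the error to roughly its $K$th power, using $K$ independent seeds. This gains nothing unless the seeds are recycled. However, the test is a $d$-product in the $K$ seeds. Our alphabet reduction therefore generates all of them at the cost of $2^{O(d)}$ seeds, plus a term that depends on the precision but not on the seed length. When $K$ is a large enough constant, the costs of the rounds form a geometric series.

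*Organization.* Section 2 contains notation and basic facts. Section 3 proves the XOR lemma and Section 4 gives the two reductions. Section 5 proves Theorem 1.3. Section 6 derives the nets.

### 1.2 Related works

For PTFs on the cube, the generator of Meka and Zuckerman [MZ13] has seed length $\varepsilon^{-O(d)}\log n$, and Kane [Kan17] obtained $O_d(\varepsilon^{-O(1)}\log n)$. For $d=2$, Kane and Rao [KR18] made the dependence on $1/\varepsilon$ subpolynomial. Generators based on correlation bounds give seed length $2^{O_d(\sqrt{\log n})}+\mathsf{polylog}(1/\varepsilon)$ [ST18]. For the Gaussian measure, Kane obtained seed length $O_{c,d}(\varepsilon^{-c}\log n)$ for every $c>0$ [Kan14], and polylogarithmic seed length for $d=2$ [Kan15]. At $\varepsilon=1/n$ all of these give nets of superpolynomial size. De and Servedio [DS14] estimate the measure of a PTF on the cube deterministically in time $O_{d,\varepsilon}(1)\cdot\mathsf{poly}(n^d)$, given its coefficients.

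The $1$-products are the Fourier shapes of [GKM18], where an unweighted generator with seed length $\tilde O(\log(nm/\varepsilon))$ is given. Nets of polynomial size are known for combinatorial rectangles [LLSZ97] and combinatorial shapes [BDS13]. Corollary 1.4 extends the former result from arity one to every fixed arity. Recently, Chattopadhyay et al. [CHL+26] obtained seed length $d^2\,\mathsf{polylog}(n/\varepsilon)$ for a different class, the Boolean-valued polynomials of degree $d$ over a field.

## 2 Preliminaries

Logarithms are to base $2$, and $O(\cdot)$ hides universal constants. A *product space* is a product $\Omega=\Omega_1\times\dots\times\Omega_n$ of finite nonempty sets. For $n=0$ it is a single point. For $I\subseteq[n]$ we write $\Omega_I=\prod_{i\in I}\Omega_i$ and $I^c=[n]\setminus I$. The uniform distribution on $\Omega_I$ is $U_I$, or just $U$ when the space is clear. The unit mass at $x$ is $\langle x\rangle$.

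A *measure* is a real function $\nu$ on a product space, and it may take negative values. We put $\|\nu\|_1=\sum_x|\nu(x)|$ and $\nu(f)=\sum_x\nu(x)f(x)$. A measure $\kappa$ on $\Omega_I$ maps $f:\Omega\to\mathbb C$ to the function
$$(\kappa f)(x)=\sum_{u\in\Omega_I}\kappa(u)f(u,x),\qquad x\in\Omega_{I^c}.$$
For a function, $\|f\|_2$ is the $L_2$ norm under the uniform distribution on its domain.

A *weighted generator* with seed length $s$ and *scale* $W\ge1$ consists of maps $G:\{0,1\}^s\to\Omega$ and $w:\{0,1\}^s\to[-1,1]$. It generates the measure $W\cdot\mathbb E_\sigma\, w(\sigma)\langle G(\sigma)\rangle$.

### 2.1 Bounded independence

A random string is *$R$-wise uniform* if every set of at most $R$ of its coordinates is uniformly distributed. Conditioning on $t\le R$ coordinates leaves the others $(R-t)$-wise uniform. Evaluating a random polynomial of degree less than $R$ over a field of characteristic two gives the following standard fact.

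**Fact 2.1.** *An $R$-wise uniform string of length $n$ over $\{0,1\}^b$ can be generated explicitly from $R\cdot\max\{b,\lceil\log n\rceil\}$ random bits.*

A multiset $\mathcal A$ of maps $Y\to\Sigma$ is a *pairwise independent family* if the table of a random member is $2$-wise uniform. By Fact 2.1, when $|Y|$ and $|\Sigma|$ are powers of two there is such a family indexed by $2\max\{\log|Y|,\log|\Sigma|\}$ bits.

### 2.2 Products and local operators

The definition of a $d$-product makes sense on any product space. A $d$-product is a *$d$-phase* if all its factors have modulus exactly one. Put
$$\|\nu\|_{(d)}=\sup\{|\nu(f)|: f\text{ is a $d$-product}\}.$$
It suffices to take the supremum over $d$-phases. Indeed, if each value $f_S(a)$ is replaced independently by a random number of modulus one with mean $f_S(a)$, the result is a random $d$-phase with mean $f$.

A map $\varphi:\Omega\to\Omega'$ between product spaces is *local* if each output coordinate depends on at most one input coordinate. A *local operator* is a map on measures of the form
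$$T\nu=\sum_x\nu(x)g(x)\langle\varphi(x)\rangle,$$
where $\varphi$ is local and $g$ is a product of $[-1,1]$-valued functions, each depending on at most one coordinate. When $g=1$ we write $\varphi\nu$. Taking a marginal is a local operator. Compositions and tensor products of local operators are local operators.

If $d\ge1$ and $f$ is a $d$-product, then so is $g\cdot(f\circ\varphi)$. Hence $\|T\nu\|_{(d)}\le\|\nu\|_{(d)}$.

### 2.3 Two expansions

Let $\pi_i$ be a measure on $\Omega_i$, and put $\Delta_S=\bigotimes_{i\in S}(\pi_i-U_{\{i\}})$. Then $\bigotimes_i\pi_i=\sum_S\Delta_S\otimes U_{S^c}$. For $t\ge1$, grouping the sets of size at least $t$ by their $t$ smallest elements gives
$$\bigotimes_i\pi_i=\sum_{|S|<t}\Delta_S\otimes U_{S^c}+\sum_{|S|=t}\Delta_S\otimes U_{[\max S]\setminus S}\otimes\bigotimes_{i>\max S}\pi_i .\tag{2.1}$$

We also use the Efron–Stein decomposition [OD14, Chapter 8]. Let $E_i$ be the operator that averages over coordinate $i$, and put $f^{=T}=\prod_{i\in T}(\mathrm{Id}-E_i)\prod_{i\notin T}E_i\,f$. The functions $f^{=T}$ are orthogonal and sum to $f$. For disjoint $S,N\subseteq[n]$,
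$$\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\in N}E_i\,f=\sum_{T\supseteq S,\ T\cap N=\emptyset}f^{=T} .\tag{2.2}$$

### 2.4 Threshold functions

A *$d$-local sum* is a sum of real functions, each depending on at most $d$ coordinates. The next lemma extends an argument used for halfspaces in [GKM18].

**Lemma 2.2.** *Let $n,m\ge2$, and let $F:[m]^n\to\{0,1\}$ be a Boolean function of $k$ conditions $p_i\ge0$, where each $p_i$ is a $d$-local sum. Then $|\nu(F)|\le(nm)^{O(dk)}\|\nu\|_{(d)}$ for every measure $\nu$.*

*Proof.* A $d$-local sum $p$ is a linear function of the $D\le(nm+1)^d$ bits $\mathbf 1[x_S=a]$ with $|S|\le d$. Every linear threshold function of $D$ bits has a representation whose weights and threshold are integers of magnitude $2^{O(D\log D)}$ [MTT61]. So $\mathbf 1[p\ge0]=\mathbf 1[P\ge0]$ for an integer-valued $d$-local sum $P$ with $|P|\le M$, where $M=2^{O(D\log D)}$ is a positive integer.

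Put $Q=2M+1$. The Fourier expansion of the indicator of $\{0,\dots,M\}$ in $\mathbb Z_Q$ gives
$$\mathbf 1[P\ge0]=\sum_{|r|\le M}a_re^{2\pi irP/Q},$$
where $|a_0|\le1$ and $|a_r|\le1/(Q|\sin(\pi r/Q)|)\le1/(2|r|)$ for $r\ne0$. Each exponential is a $d$-phase. Thus both $\mathbf 1[p\ge0]$ and its complement are combinations of $d$-phases whose coefficients have absolute sum $O(D\log D)$. Finally, $F$ is a sum of at most $2^k$ products of $k$ such indicators, and a product of $d$-phases is a $d$-phase. □

## 3 An XOR lemma

Let $f$ be a $d$-phase with $d\ge1$, and let $\kappa$ be a measure on $\Omega_I$. Then
$$|\kappa f(x)|^2=\sum_{u,u'\in\Omega_I}\kappa(u)\kappa(u')\,f(u,x)\overline{f(u',x)} .\tag{3.1}$$
The factors $f_S$ with $S\cap I=\emptyset$ cancel, and every other factor involves at most $d-1$ coordinates of $x$. So $|\kappa f|^2$ is a combination of $(d-1)$-phases whose coefficients have absolute sum $\|\kappa\|_1^2$. The following definition describes distributions that can be analyzed by using this observation $d$ times.

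**Definition 3.1.** *Let $0<\delta\le1/2$. Every probability distribution is $(0,\delta)$-certified. For $d\ge1$, a probability distribution $\mu$ on $\Omega$ is $(d,\delta)$-certified if there is a random triple $(I,\kappa,\mu')$ with finitely many values, where $I\subseteq[n]$, $\kappa$ is a measure on $\Omega_I$ and $\mu'$ is a probability distribution on $\Omega_{I^c}$, such that*

1. *$\mu-U=\mathbb E[\kappa\otimes\mu']$;*
2. *$\mathbb E\|\kappa f\|_2^2\le\delta^4\|f\|_2^2$ for every function $f:\Omega\to\mathbb C$;*
3. *$\|\kappa\|_1\le\delta^{-23}$ always;*
4. *$\mu'$ is always $(d-1,\delta^{2500})$-certified.*

The uniform distribution is $(d,\delta)$-certified for all $d$ and $\delta$, by taking $I=\emptyset$, $\kappa=0$ and $\mu'=U$. Note that condition 2 concerns all functions, and not only $d$-products. This is why it tensorizes.

**Lemma 3.2** (XOR lemma)**.** *Let $r\ge0$, and for $a\in[r]$ let $\mu_a$ be a $(d,\delta_a)$-certified distribution on a product space $\Omega^{(a)}$. View $\prod_a\Omega^{(a)}$ as a product space whose coordinates are those of all the $\Omega^{(a)}$. Then*
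$$\Big\|\bigotimes_{a=1}^r(\mu_a-U)\Big\|_{(d)}\le\prod_{a=1}^r\delta_a .$$

*Proof.* The case $r=0$ is trivial, so assume $r\ge1$. We use induction on $d$. For $d=0$ the tests are constants and the left side is zero.

Let $d\ge1$ and let $f$ be a $d$-phase. Draw the triples $(I_a,\kappa_a,\mu'_a)$ independently and put $\kappa=\bigotimes_a\kappa_a$. Call the coordinates of $\Omega^{(a)}$ outside $I_a$ the *outer* coordinates of block $a$. Since the $\mu_a'$ are probability distributions, condition 1 and Cauchy–Schwarz give
$$\Big|\Big(\bigotimes_a(\mu_a-U)\Big)(f)\Big|^2\le\mathbb E\Big(\bigotimes_a\mu_a'\Big)\big(|\kappa f|^2\big)=\sum_{P\subseteq[r]}Q_P,$$
where
$$Q_P=\mathbb E\Big(\bigotimes_{a\in P}U\otimes\bigotimes_{a\notin P}(\mu'_a-U)\Big)\big(|\kappa f|^2\big).$$
We bound $Q_P$ in two ways. The first gains from the blocks in $P$, and the second from the other blocks.

For the first bound, fix the triples and the outer coordinates of the blocks $a\notin P$. Then $g=(\bigotimes_{a\notin P}\kappa_a)f$ is a function on $\prod_{a\in P}\Omega^{(a)}$, and $|g|\le\prod_{a\notin P}\delta_a^{-23}$ by condition 3. Applying condition 2 to the blocks of $P$ one at a time, and using independence, we get
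$$\mathbb E\Big\|\Big(\bigotimes_{a\in P}\kappa_a\Big)g\Big\|_2^2\le\|g\|_2^2\prod_{a\in P}\delta_a^4 .$$
As $\|\mu'_a-U\|_1\le2$, it follows that
$$|Q_P|\le\prod_{a\in P}\delta_a^4\prod_{a\notin P}2\delta_a^{-46}.\tag{3.2}$$

For the second bound, fix all the triples and the outer coordinates of the blocks in $P$. By (3.1), $|\kappa f|^2$ is a combination of $(d-1)$-phases in the remaining outer coordinates. Its coefficients have absolute sum at most $\prod_a\delta_a^{-46}$. Condition 4 and the induction hypothesis give
$$|Q_P|\le\prod_{a\in P}\delta_a^{-46}\prod_{a\notin P}\delta_a^{2500-46}.\tag{3.3}$$

Take the geometric mean of (3.2) and (3.3) with weights $49/50$ and $1/50$. A block in $P$ contributes $\delta_a^{(196-46)/50}=\delta_a^3$. Any other block contributes at most $2\delta_a^{50-46}\le\delta_a^3$. Hence
$$\sum_P|Q_P|\le2^r\prod_a\delta_a^3\le\prod_a\delta_a^2 .$$
Taking square roots completes the proof. □

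We now turn the lemma into a norm. Fix $d\ge1$. An *elementary measure of price* $\prod_a\delta_a$ is a measure of the form
$$T\Big(\bigotimes_{a=1}^r(\mu_a-U)\Big),$$
where $r\ge0$, each $\mu_a$ is $(d,\delta_a)$-certified, and $T$ is a local operator. Taking $r=0$ shows that each point mass is elementary of price $1$. Define
$$\|\nu\|_*=\inf\Big\{\sum_\alpha|c_\alpha|\,p_\alpha\ :\ \nu=\sum_\alpha c_\alpha\nu_\alpha,\ \ \nu_\alpha\text{ elementary of price }p_\alpha\Big\},$$
where the sums are finite and the $c_\alpha$ are real. This quantity is homogeneous and satisfies the triangle inequality. It is used only in the analysis.

**Corollary 3.3.** *For all measures $\nu,\nu'$ and every local operator $T$:*

1. *$\|\nu\|_{(d)}\le\|\nu\|_*\le\|\nu\|_1$;*
2. *$\|T\nu\|_*\le\|\nu\|_*$;*
3. *$\|\nu\otimes\nu'\|_*\le\|\nu\|_*\|\nu'\|_*$.*

*Moreover, $\|\mu-U\|_*\le\delta$ whenever $\mu$ is $(d,\delta)$-certified.*

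*Proof.* By Lemma 3.2 and Section 2.2, an elementary measure of price $p$ has $\|\cdot\|_{(d)}$ at most $p$. This gives the first inequality in item 1. The second follows by expanding $\nu$ in point masses. Items 2 and 3 hold because local operators are closed under composition and tensor product. The last claim is the case $r=1$ of the definition. □

## 4 Construction of certified distributions

We give two families of certified distributions. The first reduces the alphabet size and the second reduces the dimension. Each family is defined broadly enough to contain the distributions $\mu'$ that arise in its own analysis.

### 4.1 Reducing the alphabet

Let $\mathcal A$ be a pairwise independent family of maps $Y\to\Sigma$. A distribution $\mu$ on $\Sigma^n$ is *$R$-sampled* if it arises as follows. Fix a set $F\subseteq[n]$ of free coordinates, and draw an $R$-wise uniform string $(A_1,\dots,A_n)\in\mathcal A^n$. For $i\in F$ let $\pi_i$ be uniform. For $i\notin F$ let $\pi_i$ be the distribution of $A_i(y)$ for a uniform $y\in Y$. Then $\mu=\mathbb E\bigotimes_i\pi_i$.

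**Lemma 4.1.** *Let $d\ge0$ and $\tau\ge1$ be integers. Suppose that $q\ge\max\{2,2n\}$, $|Y|\ge q^6$ and $R\ge5000^d\tau$. Then every $R$-sampled distribution is $(d,q^{-\tau})$-certified.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. If $n\le\tau$ then $\mu=U$, so assume $n>\tau$.

Take the expectation of (2.1) with $t=\tau$. The terms with $0<|S|<\tau$ vanish, since the corresponding $A_i$ are independent and $\mathbb E\pi_i$ is uniform. Therefore $\mu-U=\mathbb E[\kappa\otimes\mu']$, where $I=S$ is a uniformly random set of size $\tau$, independent of the $A_i$, and
$$\kappa=\binom n\tau\Delta_S,\qquad \mu'=\mathbb E\Big[U_{[\max S]\setminus S}\otimes\bigotimes_{i>\max S}\pi_i\ \Big|\ S,\ (A_i)_{i\in S}\Big].$$

The distribution $\mu'$ is $(R-\tau)$-sampled, with free set $(F\cup[\max S])\setminus S$. Since $R-\tau\ge5000^{d-1}\cdot2500\tau$, condition 4 holds by induction. Condition 3 holds because $\|\kappa\|_1\le(2n)^\tau\le q^\tau$.

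By pairwise independence, $\mathbb E|(\pi_i-U)(g)|^2\le\|g\|_2^2/|Y|$ for every $g:\Sigma\to\mathbb C$. The maps $A_i$ with $i\in S$ are independent, so we may apply this to each coordinate of $S$ in turn. We obtain
$$\mathbb E\|\kappa f\|_2^2\le n^{2\tau}|Y|^{-\tau}\|f\|_2^2\le q^{-4\tau}\|f\|_2^2,$$
which is condition 2. □

### 4.2 Reducing the dimension

Let $q\ge2$ be an integer and let $n\le q^4$. We hash the coordinates into $q^3$ buckets, use bounded independence inside each bucket, and give fresh values to a small set of coordinates.

A distribution $\rho$ on $\Sigma^n$ is *$R$-bucketed* if $\rho=\mathbb E\bigotimes_{j=1}^{q^3}\pi_j$ for a random tuple $(h,\pi_1,\dots,\pi_{q^3})$ with the following properties. The string $h\in[q^3]^n$ is $R$-wise uniform, and $\pi_j$ is always an $R$-wise uniform distribution on $\Sigma^{h^{-1}(j)}$. The entries of the tuple may depend on each other arbitrarily.

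A random set $N\subseteq[n]$ is an *$R$-wise noise set* if the events $i\in N$ have probability $1/q$ and any $R$ or fewer of them are independent. Let $Z_N$ be the linear operator that sends a measure to the tensor product of $U_N$ with its marginal on $N^c$.

A distribution $\mu$ is *$(d,R)$-hashed* if
$$\mu=\mathbb E\,Z_{N_d}\cdots Z_{N_1}\rho,$$
where $\rho$ is $R$-bucketed and $N_1,\dots,N_d$ are independent $R$-wise noise sets. A marginal of a $(d,R)$-hashed distribution is again $(d,R)$-hashed.

**Lemma 4.2.** *If $N$ is a $2t$-wise noise set, then $\binom{|T|}t\Pr[T\cap N=\emptyset]\le q^t$ for every $T\subseteq[n]$.*

*Proof.* The variables $X_i=1-q\cdot\mathbf 1[i\in N]$ have mean $0$ and variance $q-1$. Let $X=\sum_{S\subseteq T,\,|S|=t}\prod_{i\in S}X_i$. By $2t$-wise independence, $\mathbb EX^2=\binom{|T|}t(q-1)^t$. When $T\cap N=\emptyset$ we have $X=\binom{|T|}t$. The claim follows from Markov's inequality. □

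**Lemma 4.3.** *Let $d\ge0$ and $\tau\ge1$ be integers. Suppose that $n\le q^4$ and $R\ge5000^d\tau$. Then every $(d,R)$-hashed distribution is $(d,q^{-\tau})$-certified.*

*Proof.* We use induction on $d$. Let $d\ge1$ and put $t=10\tau$. If $n<t$ then $\mu=U$, so assume $n\ge t$. For $u\in\Sigma^S$ write $\Delta_S(u)=\bigotimes_{i\in S}(\langle u_i\rangle-U_{\{i\}})$.

*Expanding the error.* Fix $(h,\pi_1,\dots,\pi_{q^3})$ and a bucket $B=h^{-1}(j)$. Apply (2.1) on $B$ to the point mass $\bigotimes_{i\in B}\langle z_i\rangle$, and average over $z\sim\pi_j$. Since $z_S$ is uniform for $|S|\le t$, we get
$$\pi_j-U_B=\sum_{S\subseteq B,\ |S|=t}\mathbb E_{u\in\Sigma^S}\ \Delta_S(u)\otimes\pi_{j,S,u}.$$
Here $\pi_{j,S,u}$ is the distribution on $\Sigma^{B\setminus S}$ obtained by conditioning on $z_S=u$ and then giving fresh uniform values to the coordinates below $\max S$. It is $(R-t)$-wise uniform.

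Substitute this into the telescoping sum
$$\bigotimes_j\pi_j-U=\sum_j\pi_1\otimes\dots\otimes\pi_{j-1}\otimes(\pi_j-U)\otimes U\otimes\dots\otimes U$$
and take expectations. The event $S\subseteq h^{-1}(j)$ has probability $q^{-3t}$, and conditioned on it $h_{S^c}$ is $(R-t)$-wise uniform. Hence
$$\rho-U=q^{-3t}\sum_{|S|=t}\sum_{j=1}^{q^3}\mathbb E_u\ \Delta_S(u)\otimes\rho_{S,j,u},\tag{4.1}$$
where each $\rho_{S,j,u}$ is an $(R-t)$-bucketed distribution on $\Sigma^{S^c}$.

*Applying the noise.* The operator $Z_N$ fixes $U$. It annihilates a term of (4.1) if $N$ meets $S$, because each factor of $\Delta_S(u)$ has total mass zero. Otherwise it acts only on $\rho_{S,j,u}$.

The sets $N_1,\dots,N_{d-1}$ all miss $S$ with probability $(1-1/q)^{t(d-1)}$. Conditioned on this event they are independent $(R-t)$-wise noise sets in $S^c$. They therefore turn $\rho_{S,j,u}$ into a $(d-1,R-t)$-hashed distribution $\mu_{S,j,u}$.

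We include the last noise set $N=N_d$ in the triple. Choose $S$, $j$ and $u$ uniformly, independently of $N$, and put
$$I=S\cup N,\qquad\kappa=L\cdot\mathbf 1[S\cap N=\emptyset]\cdot\Delta_S(u)\otimes U_{N\setminus S},$$
where $L=\binom ntq^{3-3t}(1-1/q)^{t(d-1)}$. Let $\mu'$ be the marginal of $\mu_{S,j,u}$ on $I^c$. Then $\mu-U=\mathbb E[\kappa\otimes\mu']$, which is condition 1.

*The remaining conditions.* Condition 4 holds by induction, because $R-t\ge5000^{d-1}\cdot2500\tau$. For condition 3,
$$\|\kappa\|_1\le2^tq^{4t}q^{3-3t}\le q^{2t+3}\le q^{23\tau}.$$
For condition 2, note that when $S\cap N=\emptyset$ the function $(u,x)\mapsto((\Delta_S(u)\otimes U_N)f)(x)$ is the left side of (2.2). By orthogonality, for all fixed $S$ and $N$,
$$\mathbb E_u\|\kappa f\|_2^2=L^2\sum_{T\supseteq S,\ T\cap N=\emptyset}\|f^{=T}\|_2^2 .$$
Both sides are zero if $S$ meets $N$. Now average over $S$ and $N$. Since $R\ge2t$, Lemma 4.2 gives
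$$\mathbb E\|\kappa f\|_2^2=\frac{L^2}{\binom nt}\sum_T\binom{|T|}t\Pr[T\cap N=\emptyset]\,\|f^{=T}\|_2^2\le q^{4t}q^{6-6t}q^t\|f\|_2^2 .$$
The coefficient on the right is $q^{6-10\tau}\le q^{-4\tau}$. □

### 4.3 Combining the reductions

From now on $d\ge1$ is fixed and $\Gamma=5000^d$. Let $\Omega(\ell)$ be the product space with $2^\ell$ coordinates over the alphabet $\{0,1\}^{12\ell}$.

A *reduction from $\Omega$ to $\Omega'$* with seed length $s$ and error $\eta$ is a family of local maps $\varphi_\sigma:\Omega'\to\Omega$, indexed by $\sigma\in\{0,1\}^s$, such that $\|\mathbb E_\sigma\varphi_\sigma U-U\|_*\le\eta$. By Corollary 3.3, every measure $\nu$ on $\Omega'$ then satisfies
$$\|\mathbb E_\sigma\varphi_\sigma\nu-U\|_*\le\eta+\|\nu-U\|_* .\tag{4.2}$$
In particular, when reductions are composed their errors add, as do their seed lengths.

**Lemma 4.4.** *Let $\tau\ge2$ and $\ell>\ell'\ge24\log(\tau\Gamma)$, where $\tau,\ell,\ell'$ are integers. There is an explicit reduction from $\Omega(\ell)$ to $\Omega(\ell')$ with seed length $O(\tau^2\Gamma^3\ell)$ and error $2^{-\tau\ell'}$.*

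*Proof.* We first treat the case $\ell'\ge7\ell/8$, and obtain error $2\cdot2^{-\tau\ell}$. Put $n=2^\ell$, $q=2^{\lceil\ell/4\rceil}$ and $R=4\tau\Gamma$.

We need noise sets that are small for every seed. Identify $[n]$ with a subset of $[q^3]\times\mathbb F_q$. Draw independent $R$-wise uniform strings $c_0,\dots,c_{R-1}\in\mathbb F_q^{q^3}$, and let
$$N=\Big\{(a,b)\in[n]:\ b^R+\sum_{i<R}c_i(a)b^i=0\Big\}.$$
The values of this expression at any $R$ or fewer distinct pairs $(a,b)$ are independent and uniform. So $N$ is an $R$-wise noise set. A monic polynomial of degree $R$ has at most $R$ roots, so $|N|\le Rq^3$ always.

Draw $d$ such sets and an $R$-wise uniform $h\in[q^3]^n$, all independently. This takes $O(dR^2\ell)$ bits. We define a local map into $\Omega(\ell)$ whose input coordinates have $12R\ell$ bits each. The first $q^3$ input coordinates are seeds for $R$-wise uniform strings in $\Omega(\ell)$. An output coordinate $i$ outside the noise sets receives the $i$th symbol of string number $h(i)$. An output coordinate in a noise set receives the first $12\ell$ bits of an input coordinate reserved for it.

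The number of input coordinates used is at most
$$(dR+1)q^3\le16dR\cdot2^{3\ell/4}\le(\tau\Gamma)^3\,2^{3\ell/4}\le2^{7\ell/8}\le2^{\ell'},$$
and we pad it to $2^{\ell'}$. On a uniform input, and averaged over the seed, the output is $(d,R)$-hashed. By Lemma 4.3, with $4\tau$ in place of $\tau$, this reduction has error at most $q^{-4\tau}\le2^{-\tau\ell}$.

Next we reduce the alphabet $\{0,1\}^{12R\ell}$ to $Y=\{0,1\}^{12\ell'}$. We use the local map $y\mapsto(A_i(y_i))_i$, where the $A_i$ are $R$-wise uniform in a pairwise independent family. This takes $24R^2\ell$ bits. By Lemma 4.1, with $2^{2\ell'}$ in place of $q$ and $4\tau$ in place of $\tau$, the error is at most $2^{-8\tau\ell'}\le2^{-\tau\ell}$. Together the two steps use $O(\tau^2\Gamma^3\ell)$ bits.

For general $\ell'$, apply the first case along the sequence $\lambda_0=\ell$, $\lambda_{i+1}=\max\{\lceil7\lambda_i/8\rceil,\ell'\}$, until it reaches $\ell'$. The terms larger than $\ell'$ decrease by a factor of at least $16/15$ each time, so the seed lengths sum to $O(\tau^2\Gamma^3\ell)$. The errors sum to at most $2\sum_{\lambda>\ell'}2^{-\tau\lambda}\le2^{-\tau\ell'}$. □

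## 5 The main construction

We now prove Theorem 1.3. The *error* of a weighted generator for a measure $\nu$ will mean $\|\nu-U\|_*$.

The last ingredient is error reduction. The identity (5.1) below is the Richardson iteration of [AKM+20, CDR+21, PV21], written for measures. The important feature of the lemma is that the exponent of the error is multiplied by almost $K$, while the old seed length is multiplied only by $2\Gamma$.

**Lemma 5.1.** *Let $\ell,c\ge2$ and $K\ge\Gamma$ be integers, and put $n=2^\ell$. Suppose we are given a weighted generator on $\Omega(\ell)$ with seed length $s$, scale $n^2$ and error at most $n^{-c}$. Then we can explicitly construct one with scale $n^{4K}$, error at most $\frac12n^{-K(c-2)}$ and seed length at most*
$$2\Gamma s+O(K^2c\ell).$$

*Proof.* Let $\nu$ be the generated measure and put $W=n^2$. For a nonempty interval $I\subseteq[n]$ let $\nu_I$ be the marginal of $\nu$ on $I$. Let $\nu_\emptyset=U_\emptyset$. By Corollary 3.3, $\|\nu_I-U_I\|_*\le n^{-c}$ for all $I$. For $a\le b$ define
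$$D_{[a,b]}=\nu_{[a,b-1]}\otimes U_{\{b\}}-\nu_{[a,b]},$$
so that $\|D_{[a,b]}\|_*\le2n^{-c}$. Telescoping gives, for $1\le a\le n+1$,
$$U_{[a,n]}=\nu_{[a,n]}+\sum_{b=a}^nD_{[a,b]}\otimes U_{[b+1,n]} .$$
We apply this identity $K$ times, each time to the last uniform factor. With $b_0=0$ we obtain
$$U=\sum_{r=0}^{K-1}\ \sum_{0<b_1<\dots<b_r\le n}\Big(\bigotimes_{i=1}^rD_{[b_{i-1}+1,b_i]}\Big)\otimes\nu_{[b_r+1,n]}\ +\ \xi,\tag{5.1}$$
where
$$\xi=\sum_{0<b_1<\dots<b_K\le n}\Big(\bigotimes_{i=1}^KD_{[b_{i-1}+1,b_i]}\Big)\otimes U_{[b_K+1,n]} .$$
Here we use the XOR lemma, in the form of item 3 of Corollary 3.3:
$$\|\xi\|_*\le(2n^{1-c})^K\le\tfrac14n^{-K(c-2)} .$$

Expand each $D$ in the main part of (5.1) into its two summands. This gives at most $(2n)^K\le n^{2K}$ terms. Up to sign, each term is a tensor product of at most $K$ measures of the form $\nu_I$ or $\nu_{[a,b-1]}\otimes U_{\{b\}}$, on intervals that partition $[n]$. Pad each term to exactly $K$ factors with copies of $\nu_\emptyset$.

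Every factor is generated, with scale $W$, from one seed in $X=\{0,1\}^{s+12\ell}$. The first $s$ bits run the given generator, and the rest supply the uniform coordinate if there is one. For $\nu_\emptyset$ we use the constant weight $1/W$. Thus every term equals $W^KT_\alpha U$, where $U$ is uniform on the $K$-coordinate product space $X^K$ and $T_\alpha$ is an explicit local operator. After adding zero operators, we may assume that $\alpha$ takes exactly $n^{2K}$ values.

It remains to recycle the $K$ seeds. Put $q=n^{K(c+3)}$ and $Y=\{0,1\}^{6\log q}$. Let $\mu$ be the distribution of $(A_1(y_1),\dots,A_K(y_K))$. Here the $y_i\in Y$ are independent and uniform, and the $A_i$ are $\Gamma$-wise uniform in a pairwise independent family of maps $Y\to X$. Lemma 4.1 with $\tau=1$ gives $\|\mu-U\|_*\le1/q$. Define
$$\nu'=W^K\sum_\alpha T_\alpha\mu .$$
Then
$$\|\nu'-U\|_*\le\|\xi\|_*+n^{4K}/q\le\tfrac12n^{-K(c-2)} .$$

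The measure $\nu'$ is generated with scale $n^{2K}W^K=n^{4K}$, by choosing $\alpha$, the $y_i$ and the $A_i$ at random. By Fact 2.1 the seed length is at most
$$2K\ell+6K\log q+2\Gamma\max\{s+12\ell,\ 6\log q\}\le2\Gamma s+O(K^2c\ell).$$
□

We now alternate Lemmas 5.1 and 4.4. The first raises the error and the scale to roughly their $K$th powers. The second raises the dimension to its $2K$th power, after which the scale is again the square of the dimension.

*Proof of Theorem 1.3.* Let $K$ be the power of two with $2^{24}\Gamma\le K<2^{25}\Gamma$. For an integer $J\ge0$ and $0\le j\le J$ put
$$\ell_j=(2K)^{J-j}\cdot24(J+2\log K),\qquad c_j=3\cdot2^j-2 .$$
Choose the smallest $J$ for which $\ell_0\ge\log(2nm/\varepsilon)$. For $J=0$ we have $\ell_0\le4K$, and increasing $J$ by one multiplies $\ell_0$ by at most $4K$. Hence $\ell_0\le4K\log(2nm/\varepsilon)$.

*The generators.* For $j=J,J-1,\dots,0$ we construct a weighted generator $\mathcal G_j$ on $\Omega(\ell_j)$ with scale $2^{2\ell_j}$ and error at most $2^{-c_j\ell_j}$. Let $s_j$ be its seed length.

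The generator $\mathcal G_J$ outputs its seed, with constant weight $2^{-2\ell_J}$. It has error zero, and
$$s_J=12\ell_J2^{\ell_J}=12\ell_J\,2^{24J}K^{48}.$$

Given $\mathcal G_{j+1}$, apply Lemma 5.1 with $\ell=\ell_{j+1}$ and $c=c_{j+1}$. We have $\ell_j=2K\ell_{j+1}$ and $c_{j+1}-2=2c_j$. So the result is a generator on $\Omega(\ell_{j+1})$ with scale $2^{2\ell_j}$ and error at most $\frac12\,2^{-c_j\ell_j}$.

To obtain $\mathcal G_j$, pass its output through the reduction of Lemma 4.4 from $\Omega(\ell_j)$ to $\Omega(\ell_{j+1})$, with $\tau=2^{j+3}K$ and an independent seed. That lemma applies because $\tau\Gamma\le2^JK^2$, and therefore $24\log(\tau\Gamma)\le\ell_J\le\ell_{j+1}$. The reduction leaves the scale unchanged. Its error is
$$2^{-\tau\ell_{j+1}}=2^{-2^{j+2}\ell_j}\le\tfrac12\,2^{-c_j\ell_j}.$$
By (4.2), $\mathcal G_j$ has the required error.

*The seed length.* The two lemmas give $s_j\le2\Gamma s_{j+1}+O(4^jK^5\ell_j)$. Since $\ell_j=\ell_0(2K)^{-j}$,
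$$s_0\le12K^{48}\ell_0\Big(\frac{2^{24}\Gamma}K\Big)^J+O(K^5\ell_0)\sum_{j\ge0}\Big(\frac{4\Gamma}K\Big)^j=O(K^{48}\ell_0).$$
As $K=2^{O(d)}$, we get $s_0\le2^{O(d)}\log(nm/\varepsilon)$.

The same bound holds for every $s_j$ and $\ell_j$. An entry in the table of $\mathcal G_j$ is computed from $K$ entries in the table of $\mathcal G_{j+1}$, by listing the terms of (5.1) and evaluating polynomials over finite fields. So all the tables can be computed in time $(nm/\varepsilon)^{2^{O(d)}}$. Each weight is zero or, up to sign, a power of two.

*Passing to $[m]^n$.* The measure $\nu_0$ generated by $\mathcal G_0$ satisfies $\|\nu_0-U\|_{(d)}\le2^{-\ell_0}\le\varepsilon/2$. Let $\varphi:\Omega(\ell_0)\to[m]^n$ keep the first $n$ coordinates and reduce each, read as an integer, modulo $m$. This map is local, and $\|\varphi U-U\|_1\le nm\,2^{-12\ell_0}\le\varepsilon/2$. Hence $\nu=\varphi\nu_0$ satisfies $\|\nu-U\|_{(d)}\le\varepsilon$. It is supported on at most $2^{s_0}$ points. □

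## 6 Construction of $\varepsilon$-nets for the cube and the sphere

Suppose that a set $A$ has measure at least $\varepsilon$, and that $\nu(A)$ is within $\varepsilon/2$ of this measure. Then $\nu(A)>0$, so the support of $\nu$ meets $A$. In each proof below it is therefore enough to construct the weights.

*Proof of Theorem 1.1.* Identify $\mathcal B_n$ with $[2]^n$. A polynomial of degree at most $d$ is a $d$-local sum. Let $\nu$ be given by Theorem 1.3 with error $\varepsilon'$. By Lemma 2.2, every $(k,d)$-semialgebraic set $A$ satisfies
$$|\nu(A)-U(A)|\le(2n)^{O(dk)}\varepsilon' .$$
This is at most $\varepsilon/2$ for a suitable $\varepsilon'=\varepsilon(2n)^{-O(dk)}$. The support of $\nu$ then has size $(n^k/\varepsilon)^{2^{O(d)}}$. □

*Proof of Corollary 1.4.* The indicator of the conjunction of the constraints of arity at most $d$ is a $d$-product. Consider an equation $p=0$, where $p$ has coefficients in $H=\mathbb R$ or $H=\mathbb Z_M$. View $H$ as a discrete group. Then $\mathbf 1[p=0]$ is the average of $\chi\circ p$ over a Haar random character $\chi$ of $H$, and each $\chi\circ p$ is a $d$-phase.

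Since $d$-products are closed under multiplication, the indicator of the solution set is an average of $d$-products. Now apply Theorem 1.3 with error $\varepsilon/2$. □

For the sphere we pass to the cone over the given set. The cone is again semialgebraic, and its Gaussian measure is the quantity we want. We then discretize the Gaussian coordinates. Each point of the net is specified by a nonzero rational vector $z$, which represents $z/\|z\|$, where $\|z\|$ is the Euclidean norm.

*Proof of Theorem 1.2.* Let $A$ be $(k,d)$-semialgebraic and put $\hat A=\{z\ne0: z/\|z\|\in A\}$. The measure of $A$ on the sphere equals the standard Gaussian measure of $\hat A$.

Let $p$ be one of the polynomials defining $A$. Splitting $p$ into homogeneous parts gives
$$\|z\|^d\,p(z/\|z\|)=u(z)+\|z\|\,v(z),$$
for polynomials $u$ and $v$ of degrees at most $d$ and $d-1$. The sign of this expression is determined by the signs of $u$, $v$ and $u^2-\|z\|^2v^2$. Each of these signs is determined by two non-strict inequalities, and one more inequality detects $z=0$. So $\hat A$ is $(6k+1,2d)$-semialgebraic.

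Put $m=2\lceil116dkn/\varepsilon\rceil$, and let $\Phi$ be the standard normal distribution function. In time $\mathsf{poly}(m)$ we can compute rationals $\gamma(1),\dots,\gamma(m)$ with
$$\frac{i-1}m<\Phi(\gamma(i))<\frac im .$$
They are nonzero because $m$ is even. For uniform $i\in[m]$, the probability that $\gamma(i)$ lies in a given interval is within $2/m$ of the Gaussian measure of that interval. This includes intervals that consist of one point.

On any line, those polynomials defining $\hat A$ that do not vanish identically have at most $14dk$ roots in total. So $\hat A$ meets the line in a disjoint union of at most $29dk$ intervals. Write $\gamma(x)=(\gamma(x_1),\dots,\gamma(x_n))$. Replacing the Gaussian coordinates by discrete ones, one at a time, gives
$$\Big|\Pr_{z\sim N(0,I_n)}[z\in\hat A]-\Pr_{x\in[m]^n}[\gamma(x)\in\hat A]\Big|\le\frac{58dkn}m\le\frac\varepsilon4 .$$

The function $F(x)=\mathbf 1[\gamma(x)\in\hat A]$ is a Boolean function of $6k+1$ threshold conditions on $2d$-local sums. Let $\nu$ be given by Theorem 1.3 for $2d$-products on $[m]^n$, with error $\varepsilon(nm)^{-O(dk)}$. For a suitable constant in this exponent, Lemma 2.2 gives $|\nu(F)-U(F)|\le\varepsilon/4$.

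Let $S_\varepsilon$ be the image of the support of $\nu$ under $x\mapsto\gamma(x)/\|\gamma(x)\|$, and give each point the total weight of its preimages. The construction does not depend on $A$, and the weight of $S_\varepsilon\cap A$ is within $\varepsilon/2$ of the measure of $A$. Finally,
$$|S_\varepsilon|\le\big((nm)^{O(dk)}/\varepsilon\big)^{2^{O(d)}}\le(nk/\varepsilon)^{k2^{O(d)}} .$$
□
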